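\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Reg}{\mathrm{Regret}}
\newcommand{\CC}{\mathrm{CC}}
\allowdisplaybreaks

\title{Optimal Approximation Factors for Online Phase Retrieval\\ with Long-term Adversarial Constraints}
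\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the best approximation factor that an efficient policy can attain for online regularized phase retrieval under a long-term budget $B_T$. Sarkar, Mukhopadhyay and Sinha obtained sublinear $\alpha$-regret with $\alpha=1+1/\gamma$, where $\gamma$ is the relative strength of the regularizer, while overspending by a factor $O(\log T)$. Suppose that an action $x$ consumes $\sum_i c_{t,i}|x_i|^p$ at adversarial prices $c_t$. We prove that, unless $\mathsf{NP}=\mathsf{RP}$, the optimal factor for polynomial-time randomized policies with $O(\log T)$ overspending is exactly $1+(1-\theta)/\gamma$, for every $\gamma>0$. If $1\le p<2$, then $\theta=0$ and the known factor cannot be improved. If $p\ge2$, then $\theta=2/\pi$ for signed signals and $\theta=1/\pi$ for non-negative signals, and our policy attains these factors with $O(\sqrt{T\log n})$ regret in dimension $n$. All three lower bounds follow from one gap theorem for isometric measurement matrices. That theorem also settles the approximability of the offline problem over $\R^n$, over the non-negative orthant, and over $\ell_1$-balls.
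\end{abstract}

\section{Introduction}

In online learning with a long-term constraint, a learner picks an action $x_t$ on each of $T$ rounds, pays a cost $f_t(x_t)$, and uses $g_t(x_t)$ units of a resource. It competes with the best fixed action whose total consumption is at most $B_T$. \citet{sms} studied this problem for \emph{$\alpha$-approximately convex} functions, which lie within a factor $\alpha$ of a non-negative convex function. Their policy pays at most $\alpha$ times the benchmark plus $O(\sqrt T)$, and consumes $O(B_T\log T)+\tilde O(\sqrt T)$. Their lower bound concerns the factor $\log T$ and uses linear functions. It does not address $\alpha$, which governs the leading term of the cost.

We settle this question for their cost-minimization application, \texttt{Regularized Phase Retrieval}:
\begin{equation}\label{eq:pr}
f(x)=\tfrac12\big\|\,y-|\Phi x|\,\big\|^2+\tfrac\lambda2\|x\|^2 .
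\end{equation}
They showed that $f$ is $(1+1/\gamma)$-approximately convex for $\gamma=\lambda/\|\Phi\|^2$. We observe that the policy which always plays $x_t=0$ attains the same factor and consumes nothing. The question is therefore whether an efficient policy can gain anything from the measurements in the worst case. The answer depends on how the resource is priced, and is given in Table~\ref{tab}.

\begin{table}[h]
\centering
\begin{tabular}{llc}
\hline
Consumption $\sum_i c_{t,i}|x_i|^p$ & Signals & Optimal factor $\alpha^\star$\\
\hline
$1\le p<2$ & signed or non-negative & $1+1/\gamma$\\
$p\ge2$ & non-negative & $1+(1-1/\pi)/\gamma$\\
$p\ge2$ & signed & $1+(1-2/\pi)/\gamma$\\
\hline
\end{tabular}
\caption{Optimal factors for polynomial-time randomized policies, assuming $\mathsf{NP}\ne\mathsf{RP}$.}
\label{tab}
\end{table}

We make the following contributions.
\begin{enumerate}
\item \textbf{Tight lower bounds:} No entry of Table~\ref{tab} can be lowered (Theorem~\ref{thm:lower}). The proof rests on a gap theorem (Theorem~\ref{thm:gap}). It is NP-hard to tell whether a sparse non-negative signal explains almost all the energy of $y$, or whether signed, non-negative and sparse signals explain at most about $2/\pi$, $1/\pi$ and $0$ of it, respectively. For $p<2$ we combine this gap with a sequence of increasing stakes, so that even $O(\log T)$ overspending does not help.
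\item \textbf{A matching policy:} For $p\ge2$ we give a polynomial-time policy with $\alpha^\star$-regret $O(\sqrt{T\log n})$ and consumption $O\big((B_T+\sqrt{T\log n})\log T\big)$ (Theorem~\ref{thm:upper}). It learns a covariance matrix and rounds it with a tilted Gaussian, which keeps every action in the decision set at no loss in the constant.
\end{enumerate}

Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:problem} sets up the problem. Section~\ref{sec:round} develops the rounding, Section~\ref{sec:policy} gives the policy, and Section~\ref{sec:lower} gives the lower bounds. Section~\ref{sec:conclusion} concludes. The appendices contain the deferred proofs and an extension to complex signals.

\section{Related Work}\label{sec:related}

\paragraph{Online Learning with Long-term Constraints:}
\citet{mannor} showed that regret and constraint violation cannot both be sublinear against a benchmark that is feasible only in total. For adversarial bandits with knapsacks, the optimal competitive ratio grows logarithmically with $T$ \citep{immorlica,ks}. \citet{braverman} is a recent treatment of budget pacing with experts. \citet{sms} combined the Lyapunov method of \citet{sv} with the linearizable functions of \citet{pa}. Our price-doubling rule is a discrete form of their exponential Lyapunov function, and our increasing stakes are modeled on the lower bound of \citet{immorlica}. Transferring offline hardness to an online problem by repeating one function is standard; see, e.g., \citet{al}.

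\paragraph{Phase Retrieval:}
Semidefinite lifting underlies PhaseLift \citep{csv} and PhaseCut \citep{wdm}. The latter paper points out that its minimization problem does not inherit the constant ratios known for MaxCut. Guarantees for the amplitude loss with ridge regularization \citep{mxm} or an $\ell_1$ constraint \citep{hx} assume Gaussian measurements. For arbitrary measurements, exact recovery is NP-hard \citep{fickus}. The factor $1+1/\gamma$ is the only worst-case online guarantee for \eqref{eq:pr} that we know of.

\paragraph{Grothendieck-type Problems:}
The constant $2/\pi$ comes from the little Grothendieck problem. \citet{nesterov} attained it by Gaussian rounding. \citet{brs}, building on \citet{grsw} and the smooth Label Cover of \citet{khot}, proved it optimal. \citet{bgglt} extended this to $p\to q$ norms. Our offline threshold over $\R^n$ follows from these works by a short calculation, and we borrow their use of the central limit theorem on linear encodings of labels. The further loss of $1/2$ for non-negative vectors also occurs in non-negative PCA \citep{mr}.

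A change of complexity at $p=2$ is known for matrix norms and quadratic maximization \citep{bv,bln}. Those results bound a ratio of two optimal values, which is not enough here. We need the sparse solution to attain the \emph{spectral} norm of $\Phi$ and to reproduce a given $y$. We must also exclude vectors concentrated on a few Label Cover vertices, an obstacle discussed by \citet{bgglt}. For this we replace the orthogonal projection used in their reduction by a local contraction (Lemma~\ref{lem:flat}).

\section{Problem Formulation}\label{sec:problem}

Fix rational constants $\gamma>0$ and $p\ge1$. We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix. The decision set $\X$ is either the unit ball $\Ball\subset\R^n$ or its non-negative part $\Ball_+$. On round $t$ the learner picks $x_t\in\X$. It then observes $\Phi_t\in\R^{m\times n}$, $y_t\in\R^m_+$, $\lambda_t$ and $c_t$, which satisfy
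\[
\|y_t\|\le1,\qquad \gamma\|\Phi_t\|^2\le\lambda_t\le\gamma,\qquad c_t\in[0,1]^n .
\]
The cost and consumption functions are
\[
f_t(x)=\tfrac12\big\|\,y_t-|\Phi_tx|\,\big\|^2+\tfrac{\lambda_t}2\|x\|^2,
\qquad
g_t(x)=\sum_{i=1}^nc_{t,i}|x_i|^p .
\]
Thus $p=2$ is an energy budget, and $p=1$ on $\Ball_+$ is a linear budget. The feasible set $\X^\star=\{x\in\X:\sum_tg_t(x)\le B_T\}$ always contains $0$. Following \citet{sms}, for $\alpha\ge1$ we measure
\[
\Reg_T(\alpha)=\sup_{x^\star\in\X^\star}\sum_{t=1}^T\big(f_t(x_t)-\alpha f_t(x^\star)\big),
\qquad
\CC_T=\sum_{t=1}^Tg_t(x_t).
\]

\begin{definition}\label{def:ach}
A factor $\alpha\ge1$ is \emph{achievable} if there are constants $\kappa,C\ge1$ and $\beta\in(0,1)$, and a randomized policy, with the following properties. The policy is given $n,m,T,B_T$ and runs in time polynomial in $T$ and the input size. For all $T\ge2$, all $B_T\ge0$, and every input sequence fixed in advance,
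\[
\E\,\Reg_T(\alpha)\le C(nm)^CT^{1-\beta},
\qquad
\E\,\CC_T\le\kappa B_T\ln T+C(nm)^CT^{1-\beta}.
\]
\end{definition}

Throughout, we put
\begin{equation}\label{eq:alpha}
\alpha^\star=1+\frac{1-\theta}{\gamma},
\qquad
\theta=\begin{cases}
0&\text{if }1\le p<2,\\
1/\pi&\text{if }p\ge2\text{ and }\X=\Ball_+,\\
2/\pi&\text{if }p\ge2\text{ and }\X=\Ball .
\end{cases}
\end{equation}

\paragraph{Remarks:}
Definition~\ref{def:ach} allows any polynomial dependence on the dimensions, which makes the lower bounds stronger. We describe algorithms and reductions in exact arithmetic. Computing roots, exponentials and Gaussian samples to inverse-polynomial accuracy changes the upper bounds by $O(1)$ and preserves the constant gaps in the reductions.

\subsection{A Motivating Example: The Null Policy}

\begin{proposition}\label{prop:null}
The policy $x_t\equiv0$ has $\Reg_T(1+1/\gamma)\le0$ and $\CC_T=0$. Conversely, let $m=n$ be a power of two. An adversary who sees $x_t$ before choosing $f_t$ can force every policy to have
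\[
\Reg_T(\alpha)\ge\frac T2\Big(1-\frac{\alpha\gamma}{1+\gamma}-\frac\alpha n\Big),
\]
even when all prices are zero.
\end{proposition}

See Appendix~\ref{app:null} for the proof. Deterministic policies therefore cannot beat $1+1/\gamma$ in high dimension, whatever their running time. Neither can any policy in the main protocol of \citet{sms}, where the adversary moves after seeing $x_t$. An improvement requires randomness that the adversary cannot see, as in their vertex cover and bandit settings.

\section{A Convex Relaxation and Its Rounding}\label{sec:round}

Let $\phi_1,\dots,\phi_m$ be the rows of $\Phi$. For $\Sigma\succeq0$, define $s(\Sigma)\in\R_+^m$ by $s_j=(\phi_j^\top\Sigma\phi_j)^{1/2}$. We relax $f$ and $g(x)=\sum_ic_i|x_i|^p$ to
\[
F(\Sigma)=\tfrac12\|y-s(\Sigma)\|^2+\tfrac\lambda2\tr\Sigma,
\qquad
G(\Sigma)=\sum_ic_i\Sigma_{ii}^{p/2}.
\]
Then $F(xx^\top)=f(x)$ and $G(xx^\top)=g(x)$. The function $F$ is convex, since $\|s\|^2$ is linear in $\Sigma$ and $\ip ys$ is concave. The function $G$ is convex when $p\ge2$.

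The following identity shows what a rounding has to do.

\begin{lemma}\label{lem:identity}
Let $\lambda\ge\gamma\|\Phi\|^2$, $\Sigma\succeq0$ and $\theta\in[0,1]$. Suppose that a random vector $x$ satisfies
\begin{equation}\label{eq:round}
\E|\ip\phi x|\ge\theta\sqrt{\phi^\top\Sigma\phi}\ \text{ for all }\phi\in\R^n,
\qquad
\E\|x\|^2\le\theta\tr\Sigma .
\end{equation}
Then $\E f(x)\le\big(1+\frac{1-\theta}\gamma\big)F(\Sigma)$.
\end{lemma}

\begin{proof}
If $\lambda=0$, then $f$ and $F$ are the same constant. Otherwise, dividing both by $\lambda/\gamma$, we may assume $\lambda=\gamma$ and $\|\Phi\|\le1$. Let $s=s(\Sigma)$ and $b=\tr\Sigma-\|s\|^2=\ip{I-\Phi^\top\Phi}{\Sigma}\ge0$. The first condition in \eqref{eq:round} and Jensen's inequality give $\E xx^\top\succeq\theta^2\Sigma$. Hence
\[
\E\|\Phi x\|^2=\E\|x\|^2-\ip{I-\Phi^\top\Phi}{\E xx^\top}\le\theta\tr\Sigma-\theta^2b .
\]
It follows that
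\begin{align*}
2\E f(x)&\le\|y\|^2-2\theta\ip ys+(1+\gamma)\theta(\|s\|^2+b)-\theta^2b,\\
2F(\Sigma)&=\|y\|^2-2\ip ys+(1+\gamma)\|s\|^2+\gamma b .
\end{align*}
For $\alpha=1+(1-\theta)/\gamma$ we have $\alpha-\theta=(1-\theta)(1+\gamma)/\gamma$. Therefore
\[
2\big(\alpha F(\Sigma)-\E f(x)\big)\ge\frac{1-\theta}\gamma\big\|y-(1+\gamma)s\big\|^2+(1-\theta)(1+\gamma-\theta)\,b\ge0 .\qedhere
\]
\end{proof}

A scaled Gaussian satisfies \eqref{eq:round} with $\theta=2/\pi$, but it leaves the unit ball. We shrink each sample and compensate by tilting its law. Below, $Z$ is a standard normal variable, $\nu=\sqrt{\pi/2-1}$, and $\kappa_p=\nu^{-p}\,\E|Z|^p$.

\begin{lemma}[Tilted Gaussian rounding]\label{lem:round}
Given $\Sigma\succeq0$, one can sample in expected polynomial time a vector $x\in\R^n$ that satisfies \eqref{eq:round} with $\theta=2/\pi$, or a vector $x\in\R^n_+$ that satisfies it with $\theta=1/\pi$. In both cases $\|x\|^2\le\tr\Sigma$ always, and $\E|x_i|^p\le\kappa_p\Sigma_{ii}^{p/2}$ for every $i$.
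\end{lemma}

\begin{proof}
Let $r^2=\tr\Sigma$. If $r=0$, output $0$. Otherwise let $\xi\sim N(0,\Sigma)$ and put
\[
w(z)=\sqrt{\|z\|^2+\nu^2r^2},\qquad \omega=\E w(\xi).
\]
By Jensen's inequality, $\nu r\le\omega\le r\sqrt{\pi/2}$. Draw $z$ with density $w/\omega$ relative to $N(0,\Sigma)$, and output $x=rz/w(z)$. Then $\|x\|\le r$, and
\begin{align*}
\E|\ip\phi x|&=\frac r\omega\,\E|\ip\phi\xi|\ge\frac2\pi\sqrt{\phi^\top\Sigma\phi},\\
\E\|x\|^2&=\frac{r^2}\omega\Big(\omega-\nu^2r^2\,\E\frac1{w(\xi)}\Big)\le r^2\Big(1-\frac{\nu^2r^2}{\omega^2}\Big)\le\frac2\pi r^2,\\
\E|x_i|^p&=\frac{r^p}\omega\,\E\frac{|\xi_i|^p}{w(\xi)^{p-1}}\le\nu^{-p}\,\E|\xi_i|^p .
\end{align*}
For the non-negative version, output the positive part $x_+$. The law of $x$ is symmetric and $x=x_+-(-x)_+$. So $\E|\ip\phi{x_+}|\ge\frac12\E|\ip\phi x|$ and $\E\|x_+\|^2=\frac12\E\|x\|^2$, and no coordinate grows in absolute value.

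It remains to sample $z$. Write $\xi=(\sqrt{\sigma_i}Z_i)_i$ in an eigenbasis of $\Sigma$. The law with density proportional to $w^2$ is a mixture. With weight proportional to $\nu^2r^2$ it is the law of $\xi$. With weight proportional to $\sigma_i$, the variable $Z_i$ is replaced by a chi variable with three degrees of freedom and a random sign. Draw from this mixture and accept with probability $\nu r/w$. An accepted sample has the required law, and the acceptance probability is $\nu\omega/((1+\nu^2)r)\ge1-2/\pi$.
\end{proof}

\section{Online Learning with Budget Constraints}\label{sec:policy}

For $p<2$, the null policy achieves $\alpha^\star$. In this section $p\ge2$. We learn a matrix in $\mathcal S=\{\Sigma\succeq0:\tr\Sigma\le1\}$ from the relaxations $F_t,G_t$ of $f_t,g_t$. On $\mathcal S$ we have $F_t\ge0$ and $0\le G_t\le1$.

\subsection{Algorithm Design and Analysis}

We assume $T\ge\ln(n+1)$, since otherwise the null policy meets the bounds below. Set
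\[
\eta=\sqrt{\ln(n+1)/T},\qquad K_0=1+\gamma+p,\qquad R=3K_0\sqrt{T\ln(n+1)} .
\]
The gradient of $F_t$ is unbounded near $s_j=0$, so we clip it. With $s=s(\Sigma)$ computed from $\Phi_t$, define
\[
d_j=\frac{y_{t,j}}{\max(s_j,\eta y_{t,j})},
\qquad
H_t(\Sigma)=\tfrac12\Big(\Phi_t^\top\big(I-\diag(d)\big)\Phi_t+\lambda_tI\Big),
\]
where $d_j=0$ if $y_{t,j}=0$. Algorithm~\ref{alg} runs matrix multiplicative weights \citep{trw,ak} on $F_t+\mu G_t$. Whenever an epoch has used its allowance, it doubles the price $\mu$ and restarts.

\begin{algorithm}[h]
\caption{Online phase retrieval with a long-term budget}\label{alg}
\begin{algorithmic}[1]
\STATE Initialize $\mu\gets R/(B_T+R)$, $Y\gets0\in\R^{n\times n}$, $Q\gets0$.
\FOR{$t=1,\dots,T$}
\STATE Set $\Sigma_t\gets e^{-\eta Y}/(1+\tr e^{-\eta Y})$.
\STATE Round $\Sigma_t$ to $x_t\in\X$ by Lemma~\ref{lem:round}. Play $x_t$ and observe $f_t,g_t$.
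\STATE Set $L_t\gets\big(H_t(\Sigma_t)+\mu\nabla G_t(\Sigma_t)\big)/\big(K_0(1+\mu)\big)$.
\STATE Update $Y\gets Y+L_t$ and $Q\gets Q+G_t(\Sigma_t)$.
\STATE If $Q\ge3(B_T+R)$, start a new epoch: $\mu\gets2\mu$, $Y\gets0$, $Q\gets0$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Let $p\ge2$ and $\X\in\{\Ball,\Ball_+\}$. For every $B_T\ge0$ and every input sequence fixed in advance, Algorithm~\ref{alg} satisfies
\[
\E\,\Reg_T(\alpha^\star)\le2\alpha^\star R,
\qquad
\E\,\CC_T\le\kappa_p\,(3B_T+3R+1)\big(2+\log_2(3+\sqrt T)\big).
\]
In particular, $\alpha^\star$ is achievable.
\end{theorem}

\subsection{Proof of Theorem~\ref{thm:upper}}

\paragraph{The Clipped Gradient:}
We drop the index $t$. Let $\Sigma,\Sigma'\in\mathcal S$, $s=s(\Sigma)$, $s'=s(\Sigma')$ and $\sigma_j=\max(s_j,\eta y_j)$. Then
\[
2y_js_j'\le y_j\sigma_j+d_js_j'^2,
\qquad
2y_js_j\ge y_j\sigma_j+d_js_j^2-\eta y_j^2 .
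\]
The first inequality is AM--GM. The second is checked separately for $\sigma_j=s_j$ and $\sigma_j=\eta y_j$. Subtracting and summing over $j$ gives
\begin{equation}\label{eq:lin}
F(\Sigma)-F(\Sigma')\le\ip{H(\Sigma)}{\Sigma-\Sigma'}+\eta/2 .
\end{equation}
Since $0\le d_j\le1/\eta$ and $d_js_j\le y_j$,
\[
\|H(\Sigma)\|\le\tfrac12(1/\eta+\gamma),
\qquad
\|H(\Sigma)\Sigma^{1/2}\|_{\mathrm F}\le\tfrac12(\|s\|+\|y\|+\gamma)\le1+\gamma/2 .
\]
Also $\|\nabla G(\Sigma)\|\le p/2$. Hence $\eta\|L_t\|\le1$ and $\tr(L_t^2\Sigma_t)\le1$.

\paragraph{One Epoch:}
Consider the potential $1+\tr e^{-\eta Y}$, which starts at $n+1$. We use the Golden--Thompson inequality and $e^{-z}\le1-z+z^2$ for $|z|\le1$. They show that round $t$ multiplies the potential by at most $1-\eta\ip{L_t}{\Sigma_t}+\eta^2\tr(L_t^2\Sigma_t)$. The logarithm of the potential is at least $-\eta\ip Y\Sigma$ for every $\Sigma\in\mathcal S$. So over the rounds of one epoch,
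\[
\sum_t\ip{L_t}{\Sigma_t-\Sigma}\le\frac{\ln(n+1)}\eta+\eta T=2\sqrt{T\ln(n+1)} .
\]
With \eqref{eq:lin} and the convexity of $G_t$, this yields
\begin{equation}\label{eq:epoch}
\sum_t\big(F_t(\Sigma_t)-F_t(\Sigma)\big)+\mu\sum_t\big(G_t(\Sigma_t)-G_t(\Sigma)\big)\le(1+\mu)R .
\end{equation}

\paragraph{Regret Bound:}
Take $\Sigma=x^\star x^{\star\top}$ with $x^\star\in\X^\star$. Number the epochs $0,\dots,k$, so that epoch $j$ has $\mu=2^jR/(B_T+R)$. In each epoch $\sum_tG_t(\Sigma)\le B_T$. In each epoch but the last, $\sum_tG_t(\Sigma_t)\ge3(B_T+R)$. The first sum in \eqref{eq:epoch} is thus at most $R-2^{j+1}R$ for $j<k$, and at most $R+2^kR$ for $j=k$. Adding these,
\begin{equation}\label{eq:total}
\sum_{t=1}^T\big(F_t(\Sigma_t)-f_t(x^\star)\big)\le(k+3-2^k)R\le2R .
\end{equation}
The matrices $\Sigma_t$ are deterministic, and $\E f_t(x_t)\le\alpha^\star F_t(\Sigma_t)$ by Lemmas~\ref{lem:identity} and~\ref{lem:round}. This proves the regret bound.

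\paragraph{CC Bound:}
For $x^\star=0$, the left side of \eqref{eq:total} is at least $-T/2$. Hence $2^{k-1}\le2^k-k\le3+\sqrt T$, and there are at most $2+\log_2(3+\sqrt T)$ epochs. In each of them $\sum_tG_t(\Sigma_t)\le3(B_T+R)+1$. Finally, $\E g_t(x_t)\le\kappa_pG_t(\Sigma_t)$ by Lemma~\ref{lem:round}. \qed

\section{Lower bounds}\label{sec:lower}

We now show that Proposition~\ref{prop:null} and Theorem~\ref{thm:upper} give the best possible factors.

\begin{theorem}[Lower bound for the approximation factor]\label{thm:lower}
Let $\gamma>0$, $p\ge1$ and $\X\in\{\Ball,\Ball_+\}$, and let $\alpha^\star$ be as in \eqref{eq:alpha}. If some constant $\alpha<\alpha^\star$ is achievable, then $\mathsf{NP}=\mathsf{RP}$.
\end{theorem}

The hard instances come from the following theorem, which involves neither $\gamma$ nor $p$.

\begin{theorem}[Gap theorem]\label{thm:gap}
For every $\eps\in(0,1)$ there is a polynomial-time reduction that maps a 3-CNF formula to a matrix $\Phi\in\R^{m\times n}$ with $\Phi^\top\Phi=I$ and a unit vector $y\in\R^m_+$, such that the following hold.
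\begin{enumerate}
\item If the formula is satisfiable, then $\ip y{|\Phi\bar x|}\ge1-\eps$ for a unit vector $\bar x$ that is a positive multiple of the indicator of at most $\eps n$ coordinates.
\item If the formula is unsatisfiable, then
\begin{align}
\ip y{|\Phi x|}&\le\big(\sqrt{2/\pi}+\eps\big)\|x\|&&\text{for all }x\in\R^n,\label{eq:n1}\\
\ip y{|\Phi x|}&\le\big(\sqrt{1/\pi}+\eps\big)\|x\|&&\text{for all }x\in\R^n_+,\label{eq:n2}\\
\ip y{|\Phi x|}&\le2\big(\|x\|\,\|x\|_1/\sqrt n\big)^{1/2}+\eps\|x\|&&\text{for all }x\in\R^n.\label{eq:n3}
\end{align}
\end{enumerate}
\end{theorem}

\paragraph{Proof outline:}
We encode a Label Cover instance in a contraction $A$ that carries one block of coordinates per vertex. On unsatisfiable instances, both $A$ and its adjoint produce blocks with no large coordinate. We compose $A$ with linear encodings on both sides, so that the central limit theorem applies twice. On the measurement side it costs the factor $\sqrt{2/\pi}$. On the signal side it forces $x$ to correlate with a Gaussian. A non-negative vector can do so only up to $1/\sqrt2$, and a vector of small $\ell_1$-norm hardly at all.

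For $p\ge2$, Theorem~\ref{thm:lower} follows by repeating one hard cost function. For $p<2$, repetition only rules out overspending by a constant factor. We therefore play $\Theta(\log T)$ copies of the instance on disjoint coordinates, with geometrically increasing stakes. The game may stop after any copy. The policy must then pay for every copy, while the benchmark pays for one. The full proofs are in Appendices~\ref{app:gap} and~\ref{app:lower}.

\begin{corollary}[Offline thresholds]\label{cor:offline}
Consider minimizing \eqref{eq:pr}, with $\lambda\ge\gamma\|\Phi\|^2$, over $\R^n$, over $\R^n_+$, or over an $\ell_1$-ball of given radius. Let $\theta=2/\pi$, $1/\pi$ or $0$, respectively. Every constant ratio above $1+(1-\theta)/\gamma$ can be attained in expectation in polynomial time, and every constant ratio below it is NP-hard.
\end{corollary}

\paragraph{Remarks:}
The barrier in Theorem~\ref{thm:lower} is computational. Replace $\Sigma_t$ by the distribution that exponential weights maintains on a $1/(nT)$-net of $\X$, and replace $F_t,G_t$ by expectations of $f_t,g_t$. Then \eqref{eq:epoch} holds against every point of $\X$ with $R=O(\sqrt{nT\log(nT)})$. The rest of the proof gives $\alpha=1$ for every $p\ge1$, in exponential time.

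\section{Conclusion}\label{sec:conclusion}

For regularized phase retrieval, the approximate convexity constant $1+1/\gamma$ is the optimal polynomial-time factor precisely when the consumption exponent is below $2$, assuming $\mathsf{NP}\ne\mathsf{RP}$. Otherwise randomization removes a fraction $2/\pi$ of the excess cost for signed signals and $1/\pi$ for non-negative ones, and no more. Our lower bounds use worst-case matrices with many rows per round. The optimal factors for Fourier measurements and for box constraints remain open. For $p<2$, so does the amount of overspending beyond $\log T$ at which the null policy can first be beaten.

\appendix

\section{Proof of Proposition~\ref{prop:null}}\label{app:null}

For any $x$, with $s=|\Phi_tx|$,
\[
2f_t(x)\ge\|y_t-s\|^2+\gamma\|s\|^2\ge\frac\gamma{1+\gamma}\|y_t\|^2=\frac{2\gamma}{1+\gamma}f_t(0).
\]
This gives the first claim.

For the second, let $O$ be an orthogonal matrix with entries $\pm1/\sqrt n$, and let $P_t$ be the orthogonal projection onto $x_t^\perp$. Choose $\Phi_t=OP_t$, $\lambda_t=\gamma$ and $y_t=(1,\dots,1)/\sqrt n$. Then $\Phi_tx_t=0$, so $f_t(x_t)\ge1/2$. Each basis vector $e_i$ has $|Oe_i|=y_t$. The action $u_i=e_i/(1+\gamma)\in\Ball_+$ therefore satisfies
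\[
2f_t(u_i)\le\Big\|e_i-\frac{P_te_i}{1+\gamma}\Big\|^2+\frac\gamma{(1+\gamma)^2}\le\|(I-P_t)e_i\|^2+\frac\gamma{1+\gamma}.
\]
Since $\sum_i\|(I-P_t)e_i\|^2\le1$, some $i$ has $\sum_tf_t(u_i)\le\frac T2\big(\frac1n+\frac\gamma{1+\gamma}\big)$. \qed

\section{Proof of Theorem~\ref{thm:gap}}\label{app:gap}

We use the standard hardness of Label Cover.

\begin{theorem}[\citealp{almss,raz,feige}]\label{thm:lc}
For every $\zeta>0$ there are an integer $k$ and a polynomial-time reduction from 3-CNF formulas to biregular bipartite graphs $(V_0,U_0,E_0)$ with maps $\pi_e:[k]\to[k]$, $e\in E_0$, such that the following holds. Say that labelings $a:V_0\to[k]$ and $a':U_0\to[k]$ satisfy $e=(v,u)$ if $\pi_e(a(v))=a'(u)$. If the formula is satisfiable, some labelings satisfy every edge. Otherwise, all labelings satisfy at most a fraction $\zeta$ of the edges.
\end{theorem}

\subsection{A Contraction That Is Flat on Both Sides}

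For finite sets $V$ and $\Lambda$, let $\mathcal H_V$ be the space of families $h=(h_v)_{v\in V}$ with $h_v\in\R^\Lambda$. Its inner product is $\E_v\ip{h_v}{h_v'}$, with $v$ uniform. For a labeling $a:V\to\Lambda$, let $\one_a\in\mathcal H_V$ have the basis vector of $a(v)$ in block $v$. A \emph{signed labeling} is such a vector with an arbitrary sign on each block. Note that
\begin{equation}\label{eq:dual}
\E_v\|h_v\|_\infty=\max\{\ip h{h'}:h'\text{ is a signed labeling}\}.
\end{equation}

\begin{lemma}\label{lem:flat}
For every $\delta\in(0,1)$ there are a finite set $\Lambda$ and a polynomial-time reduction from 3-CNF formulas to linear maps $A:\mathcal H_V\to\mathcal H_U$ with the following properties.
\begin{enumerate}
\item[(a)] $\|A\|\le1$, and $\max_v\|(A^*b)_v\|\le\max_u\|b_u\|$ for all $b\in\mathcal H_U$.
\item[(b)] If the formula is satisfiable, then $\|A\one_a-\one_{a'}\|\le\delta$ for some labelings $a,a'$.
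\item[(c)] Otherwise, $\E_v\|(A^*b)_v\|_\infty\le\delta\|b\|$ and $\E_u\|(Ah)_u\|_\infty\le\delta\|h\|$ for all $b$ and $h$.
\end{enumerate}
\end{lemma}

If the maps $\pi_e$ were bijections, averaging over edges would give such a map. For general projections that average need not be a contraction. We correct it by a resolvent at each vertex.

\begin{proof}
\emph{Step 1: Smoothing.} We use a form of the construction of \citet{khot}. Take the instance of Theorem~\ref{thm:lc} and an integer $J$. Let $V=V_0^J$, $U=[J]\times V_0^{J-1}\times U_0$ and $\Lambda=[k]^J$.

A random edge $e=(v,u)$ is drawn as follows. Choose uniformly $v\in V$, a \emph{direction} $i\in[J]$, and an edge $e_0=(v_i,u_0)$ at $v_i$. Put $u=(i,v_{-i},u_0)$. The map $\pi_e:\Lambda\to\Lambda$ applies $\pi_{e_0}$ to coordinate $i$ and leaves the other coordinates unchanged. Both $v$ and $u$ are uniform. We write $e\sim v$ and $e\sim u$ for the conditional laws of $e$.

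A perfect labeling lifts coordinatewise. Conversely, given $(i,v_{-i})$, the edge $e_0$ is uniform, and the $i$th coordinates of the labels form a labeling of the original instance. So the bound $\zeta$ still holds in the unsatisfiable case.

\emph{Step 2: The map.} Identify $\pi_e$ with the matrix that sends the basis vector of $\ell$ to that of $\pi_e(\ell)$. Define
\[
M_v=\E_{e\sim v}\pi_e^\top\pi_e,
\qquad
D_v=2(I+M_v)^{-1},
\qquad
(Ah)_u=\E_{e\sim u}\pi_eD_vh_v .
\]
Then $(A^*b)_v=D_v\,\E_{e\sim v}\pi_e^\top b_u$. Since $M_v\succeq0$, we have $\|D_v\|\le2$ and
\begin{equation}\label{eq:resolvent}
D_vM_vD_v=4M_v(I+M_v)^{-2}\preceq I .
\end{equation}
For $z\in\R^\Lambda$, Cauchy--Schwarz and \eqref{eq:resolvent} give
\[
\ip{(A^*b)_v}z=\E_{e\sim v}\ip{b_u}{\pi_eD_vz}\le\big(\E_{e\sim v}\|b_u\|^2\big)^{1/2}\|z\| .
\]
Thus $\|(A^*b)_v\|^2\le\E_{e\sim v}\|b_u\|^2$, which proves both parts of (a).

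\emph{Step 3: The resolvent barely affects labelings.} The entry $M_v(\ell,\ell')$ equals $\Prob_{e\sim v}\big(\pi_e(\ell)=\pi_e(\ell')\big)$. The diagonal entries are $1$, and each row sums to at most $k$. Distinct labels can collide only if they differ in coordinate $i$ alone, so the off-diagonal entries are at most $1/J$. Every column of $I-M_v$ therefore has squared norm at most $k/J$.

Let $(A_0h)_u=\E_{e\sim u}\pi_eh_v$. We have $D_v-I=(I+M_v)^{-1}(I-M_v)$. For a signed labeling $h$, Jensen's inequality and \eqref{eq:resolvent} give
\begin{equation}\label{eq:close}
\|Ah-A_0h\|^2\le\E_e\|\pi_e(D_v-I)h_v\|^2\le\tfrac14\E_v\|(I-M_v)h_v\|^2\le\frac k{4J}.
\end{equation}
Perfect labelings satisfy $A_0\one_a=\one_{a'}$. This proves (b) for large $J$.

From now on the formula is unsatisfiable.

\emph{Step 4: The adjoint is flat.} Let $h$ be a signed version of $\one_a$, and let $\psi_u$ be the law of $\pi_e(a(v))$ for $e\sim u$. Labeling each $u$ by a mode of $\psi_u$ shows that $\E_u\|\psi_u\|_\infty\le\zeta$. Hence
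\[
\|A_0h\|^2\le\E_u\|\psi_u\|^2\le\E_u\|\psi_u\|_\infty\le\zeta .
\]
By \eqref{eq:close} and \eqref{eq:dual}, for every $b$,
\begin{equation}\label{eq:left}
\E_v\|(A^*b)_v\|_\infty\le\big(\sqrt\zeta+\sqrt{k/(4J)}\big)\|b\| .
\end{equation}

\emph{Step 5: The map is flat.} Let $b$ be a signed version of $\one_{a'}$. Put $S_e=\pi_e^{-1}(a'(u))$ and $\psi_v(\ell)=\Prob_{e\sim v}(\ell\in S_e)$. Then $\|(A^*b)_v\|\le2\|\psi_v\|$. Labeling each $v$ by a maximizer of $\psi_v$ shows that $\E_v\|\psi_v\|_\infty\le\zeta$.

Each set $S_e$ has at most $k$ points and lies on an axis-parallel line of $[k]^J$ in the direction of $e$. Fix $v$, and let $e_1,\dots,e_4\sim v$ be independent, with sets $S_1,\dots,S_4$. Say that two edges \emph{cross} if their directions differ and their sets meet. The intersection is then a single point. Let $\rho$ be the probability that $e_1$ and $e_2$ cross. Then
\[
\|\psi_v\|^2=\E|S_1\cap S_2|\le k/J+\rho .
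\]

By two applications of Cauchy--Schwarz, the four pairs $e_1e_2$, $e_2e_3$, $e_3e_4$, $e_4e_1$ all cross with probability at least $\rho^4$. With probability at least $\rho^4-2/J$, the four directions are also distinct. In that event the four crossing points form a closed walk whose steps change four different coordinates. Every step must then be trivial, so $S_3$ contains the single point of $S_1\cap S_2$. Given crossing edges $e_1,e_2$, this has probability at most $\|\psi_v\|_\infty$. Therefore $\rho^4\le\|\psi_v\|_\infty+2/J$.

Averaging over $v$ with Jensen's inequality bounds $\|A^*b\|$. By \eqref{eq:dual}, for every $h$,
\begin{equation}\label{eq:right}
\E_u\|(Ah)_u\|_\infty\le2\Big(k/J+(\zeta+2/J)^{1/4}\Big)^{1/2}\|h\| .
\end{equation}
Choose $\zeta$ small, which fixes $k$, and then $J$ large. Now \eqref{eq:left} and \eqref{eq:right} give (c).
\end{proof}

\subsection{The Measurement Matrix}

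For an integer $q\ge2$, define $\chi_q:[q]\to\R$ by $\chi_q(1)=\sqrt{q-1}$ and $\chi_q(j)=-1/\sqrt{q-1}$ for $j>1$. It has mean $0$ and variance $1$ under the uniform law.

\begin{lemma}\label{lem:clt}
For every $q\ge2$ and $\eps_1>0$ there is $K\ge1$ with the following property. For every finite $\Lambda$ and every $h\in\R^\Lambda$, a uniform $z\in[q]^\Lambda$ can be coupled with a standard normal $Z$ so that
\[
\Big\|\sum_\ell h(\ell)\chi_q(z_\ell)-\|h\|Z\Big\|_{L^2}\le\eps_1\|h\|+K\|h\|_\infty .
\]
\end{lemma}

\begin{proof}
By scaling, assume $\|h\|=1$. Along any sequence of unit vectors with $\|h\|_\infty\to0$, the sum converges weakly to $Z$ by Lindeberg's theorem, and its second moment is $1$. Weak convergence together with convergence of second moments implies convergence in the quadratic Wasserstein distance \citep[Theorem~6.9]{villani}. So there is $\tau\in(0,1)$, independent of $\Lambda$, such that $\|h\|_\infty\le\tau$ allows a coupling with error at most $\eps_1$. Every coupling has error at most $2$. Take $K=2/\tau$.
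\end{proof}

Let $q=\lceil2/\eps\rceil$ and $\eps_1=\eps/4$. Let $K$ satisfy Lemma~\ref{lem:clt} for both $q$ and $2$. Take $A$ from Lemma~\ref{lem:flat} with $\delta=(\eps/(4K))^2$. The formula
\[
(W_qh)(v,z)=\sum_\ell h_v(\ell)\chi_q(z_\ell)
\]
defines an isometry $W_q:\mathcal H_V\to L^2(V\times[q]^\Lambda)$, where the measure is uniform. Define $W_2:\mathcal H_U\to L^2(U\times[2]^\Lambda)$ in the same way. Put
\[
\Phi_1=W_2AW_q^* .
\]

Let $n=|V|q^{|\Lambda|}$, which is polynomial in the size of the formula. Identify $x\in\R^n$ isometrically with the function $X=\sqrt n\,x$ on $V\times[q]^\Lambda$, and treat the target space likewise. Then $\Phi_1$ is a matrix of norm at most $1$. Let $y_1$ be the unit vector that corresponds to the constant function $1$. The reduction outputs
\[
\Phi=\begin{pmatrix}\Phi_1\\(I-\Phi_1^\top\Phi_1)^{1/2}\end{pmatrix},
\qquad
y=\begin{pmatrix}y_1\\0\end{pmatrix}.
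\]
Thus $\Phi^\top\Phi=I$ and $\ip y{|\Phi x|}=\E|W_2AW_q^*X|$.

\paragraph{Satisfiable Formulas:}
Let $a,a'$ be as in Lemma~\ref{lem:flat}(b). Let $\bar X(v,z)$ equal $\sqrt q$ if $z_{a(v)}=1$, and $0$ otherwise. This is a unit vector supported on a fraction $1/q\le\eps$ of the coordinates, and $W_q^*\bar X=\sqrt{1-1/q}\,\one_a$. The function $W_2\one_{a'}$ takes only the values $\pm1$. Hence
\[
\ip y{|\Phi\bar x|}\ge\sqrt{1-1/q}\,(1-\delta)\ge1-\eps .
\]

\paragraph{Unsatisfiable Formulas:}
By homogeneity, assume $\|x\|=1$. Let $d=AW_q^*X$, so that $\|d\|\le1$. Apply Lemma~\ref{lem:clt} to each block $d_u$ and use Lemma~\ref{lem:flat}(c):
\begin{equation}\label{eq:first}
\ip y{|\Phi x|}=\E|W_2d|\le\sqrt{2/\pi}\;\E_u\|d_u\|+\eps_1+K\delta .
\end{equation}
Choose unit vectors $b_u$ with $\ip{b_u}{d_u}=\|d_u\|$, and let $h=A^*b$. Then $\E_u\|d_u\|=\E[(W_qh)X]$.

By Lemma~\ref{lem:flat}(a), $\|h_v\|\le1$ for \emph{every} $v$. This is the step that excludes concentration on a few vertices. Together with part (c), it gives $\E_v\|h_v\|_\infty^2\le\E_v\|h_v\|_\infty\le\delta$. Applying Lemma~\ref{lem:clt} conditionally on $v$, we couple $(v,z)$ with a standard normal $Z$ so that
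\[
\big\|W_qh-\|h_v\|Z\big\|_{L^2}\le\eps_1+K\sqrt\delta=\eps/2 .
\]
Hence $\E_u\|d_u\|\le\E[\|h_v\|ZX]+\eps/2\le\E(ZX)_+ +\eps/2$. With \eqref{eq:first},
\[
\ip y{|\Phi x|}\le\sqrt{2/\pi}\;\E(ZX)_+ +\eps .
\]

We bound $\E(ZX)_+$ in three ways. It is at most $1$ by Cauchy--Schwarz, which gives \eqref{eq:n1}. If $X\ge0$, it equals $\E[Z_+X]\le1/\sqrt2$, which gives \eqref{eq:n2}. Finally, by H\"older's inequality,
\[
\E|ZX|\le\|Z\|_{L^4}\|X\|_{L^{4/3}}\le3^{1/4}\|X\|_{L^1}^{1/2}\|X\|_{L^2}^{1/2}.
\]
Since $\|X\|_{L^1}=\|x\|_1/\sqrt n$, this gives \eqref{eq:n3}. \qed

\section{Proofs of Theorem~\ref{thm:lower} and Corollary~\ref{cor:offline}}\label{app:lower}

Let $(\Phi,y)$ come from Theorem~\ref{thm:gap}, with $\eps$ chosen below. Let $f$ be the function \eqref{eq:pr} with $\lambda=\gamma$. Since $\Phi$ is an isometry,
\begin{equation}\label{eq:iso}
f(x)=\tfrac12-\ip y{|\Phi x|}+\tfrac{1+\gamma}2\|x\|^2 .
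\end{equation}
Put $f_0=\gamma/(2(1+\gamma))$. In the satisfiable case, $u=\bar x/(1+\gamma)\in\Ball_+$ has
\begin{equation}\label{eq:yes}
f(u)\le f_0+\eps .
\end{equation}

Suppose that $\alpha<\alpha^\star$ is achievable with constants $\kappa,C,\beta$. We simulate the policy for polynomially many rounds and compute a non-negative statistic. We will exhibit constants $a_1<a_2$ such that the statistic has mean at most $a_1$ on satisfiable formulas, and is always at least $a_2$ on unsatisfiable ones. Accept if it is below $(a_1+a_2)/2$. Unsatisfiable formulas are never accepted. By Markov's inequality, satisfiable ones are accepted with constant probability. This gives $\mathsf{NP}=\mathsf{RP}$.

\subsection{The Case $p\ge2$}

Present $f_t=f$ and $c_t=0$ on every round. Choose $T$ polynomial in $nm$ with $C(nm)^CT^{-\beta}\le\eps$. The statistic is $\frac1T\sum_tf(x_t)$. In the satisfiable case its mean is at most $\alpha(f_0+\eps)+\eps$. In the unsatisfiable case, \eqref{eq:iso} with \eqref{eq:n1} or \eqref{eq:n2} gives
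\begin{equation}\label{eq:no}
f(x)\ge\frac12-\frac{(\sqrt\theta+\eps)^2}{2(1+\gamma)}\ge\alpha^\star f_0-2\eps
\end{equation}
on $\R^n$ or $\R^n_+$, respectively. For small $\eps$ these two values are separated.

\subsection{The Case $1\le p<2$}

\paragraph{Parameters:}
Here $\Delta=1-2\alpha f_0$ is positive. Let $M=1+16\alpha/\Delta$, and fix an integer $r$ with $2^{r\beta}\ge2M$. Since $p<2$, we can choose $\eps\le\Delta/(16\alpha)$ so small that
\begin{equation}\label{eq:eps}
2\big(\kappa(r+1)\eps^{1-p/2}+\eps\big)^{1/(2p)}\le\Delta/8 .
\end{equation}
These constants do not depend on the formula. Next choose an integer $N=O(\log(nm))$ with $C(nmN)^CN2^{-N}\le\eps$, and set
\[
T_0=2^{rN},\qquad T=NT_0,\qquad B_T=T_0\,\eps^{1-p/2},\qquad w_j=M^{j-N}\quad(1\le j\le N).
\]
Then $T$ is polynomial in $nm$, and $\ln T\le(r+1)N$. We run the policy in dimension $nN$. The additive term in Definition~\ref{def:ach} satisfies, for every $j$,
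\begin{equation}\label{eq:err}
C(nmN)^CT^{1-\beta}\le C(nmN)^CN\,T_0(2M)^{-N}\le\eps\,T_0w_j .
\end{equation}

\paragraph{The Instances:}
Split $x\in\R^{nN}$ into blocks $x^{(1)},\dots,x^{(N)}$, and split time into $N$ phases of length $T_0$. For $z\in\R^n$, let $g(z)=n^{p/2-1}\sum_i|z_i|^p$. Every round of phase $j$ has
\[
f_t(x)=w_j\Big(\tfrac12\big\|\,y-|\Phi x^{(j)}|\,\big\|^2+\tfrac\gamma2\|x\|^2\Big),
\qquad
g_t(x)=g(x^{(j)}).
\]
These inputs are admissible, because $w_j\le1$ and $n^{p/2-1}\le1$. Note that $f_t(x)\ge w_jf(x^{(j)})$. The instance $I_j$ consists of phases $1,\dots,j$, followed by zero costs and zero prices. For $t$ in phase $j$, write $z_t=x_t^{(j)}$. We run the policy on $I_N$ and use the statistic
\[
\Psi=\frac1T\sum_{t=1}^T\Big(f(z_t)+2g(z_t)^{1/(2p)}\Big).
\]

\paragraph{Unsatisfiable Formulas:}
We have $\|z_t\|\le1$, and $\|z_t\|_1/\sqrt n\le g(z_t)^{1/p}$ by the power mean inequality. So \eqref{eq:iso} and \eqref{eq:n3} give $\Psi\ge\frac12-\eps\ge\frac12-\frac\Delta{16}$ on every run.

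\paragraph{Satisfiable Formulas:}
Let $u_j$ equal $u$ on block $j$ and $0$ elsewhere. It consumes only in phase $j$, and $g(u)\le g(\bar x)\le\eps^{1-p/2}$. So $u_j$ is feasible for $I_j$. In a phase $i<j$, its cost per round is at most $w_i$. By \eqref{eq:yes}, its total cost on $I_j$ is at most
\[
T_0w_j\Big(f_0+\eps+\frac1{M-1}\Big).
\]
All costs are non-negative. The regret guarantee on $I_j$ and \eqref{eq:err} therefore give
\[
\frac1{T_0}\sum_{t\text{ in phase }j}\E f(z_t)\le\alpha f_0+\alpha\eps+\frac\alpha{M-1}+\eps\le\frac12-\frac\Delta4 .
\]
The instances $I_j$ and $I_N$ have the same parameters and agree through phase $j$. Hence this bound holds on $I_N$ for every $j$. The consumption guarantee on $I_N$ gives
\[
\frac1T\sum_{t=1}^T\E g(z_t)\le\frac{\kappa B_T\ln T}T+\eps\le\kappa(r+1)\eps^{1-p/2}+\eps .
\]
By Jensen's inequality and \eqref{eq:eps}, $\E\Psi\le\frac12-\frac\Delta8$. This completes the proof of Theorem~\ref{thm:lower}. \qed

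\subsection{Proof of Corollary~\ref{cor:offline}}

Over $\R^n$ and $\R^n_+$, minimize the convex function $F$ over $\Sigma\succeq0$ and apply Lemmas~\ref{lem:identity} and~\ref{lem:round}. The case $\lambda=0$ is trivial, and otherwise we may restrict to $\tr\Sigma\le\|y\|^2/\lambda$. An additive error suffices, since $\min f\ge f_0\|y\|^2$ by Appendix~\ref{app:null}. Hardness follows from \eqref{eq:yes} and \eqref{eq:no}.

Over an $\ell_1$-ball, output $0$. For hardness, take the radius $\sqrt{\eps n}$, so that the ball contains $u$. Suppose that the formula is unsatisfiable and $x$ lies in the ball. If $\|x\|\ge2$, then $f(x)\ge\frac12(\|x\|-1)^2\ge\frac12$. Otherwise \eqref{eq:n3} gives $f(x)\ge\frac12-3\eps^{1/4}-2\eps$. The ratio of this bound to \eqref{eq:yes} tends to $1+1/\gamma$ as $\eps\to0$. \qed

\section{Extension to Complex Signals}

\begin{proposition}
Let $\X$ be the unit ball of $\mathbb C^n$, and allow complex matrices $\Phi_t$. Unless $\mathsf{NP}=\mathsf{RP}$, the least achievable factor is $1+(1-\pi/4)/\gamma$ for $p\ge2$, and $1+1/\gamma$ for $1\le p<2$.
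\end{proposition}

\begin{proof}
Let $Z$ now be a standard circular complex normal, so that $(\E|Z|)^2=\pi/4$. Use Hermitian matrices and circular Gaussians in Sections~\ref{sec:round} and~\ref{sec:policy}, with $\nu^2=4/\pi-1$. In the sampler, the replaced coordinate has a uniform phase and its squared modulus has law $\mathrm{Gamma}(2,1)$. The same calculations give \eqref{eq:round}, and hence Theorem~\ref{thm:upper}, with $\theta=\pi/4$. The guarantee of the null policy is unchanged.

For the lower bound with $p\ge2$, define $W_2$ using a variable $\chi$ that is uniform on the fourth roots of unity, and use conjugate transposes. Since $|\chi|=1$, the satisfiable case is unchanged. Since $\E\chi=\E\chi^2=0$, the central limit theorem in the plane gives Lemma~\ref{lem:clt} for complex $h$ and $Z$. Lemma~\ref{lem:flat}(c), applied to real and imaginary parts, holds for complex vectors with $2\delta$ in place of $\delta$. The argument for \eqref{eq:first} now gives \eqref{eq:n1} with $\pi/4$ in place of $2/\pi$, and Appendix~\ref{app:lower} applies.

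For $p<2$, keep the real matrix $\Phi$. Splitting $x$ into real and imaginary parts gives \eqref{eq:n3} with its right side doubled. In Appendix~\ref{app:lower}, replace the coefficient $2$ by $4$ in $\Psi$ and in \eqref{eq:eps}, and require $\eps\le\Delta/(32\alpha)$.
\end{proof}

\end{document}
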